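# LAGRANGIAN SADDLE-POINTS OF RELAXED PROGRAMS WHEN COMPACT SETS HAVE UPPER BOUNDS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

**1.1.** Hurwicz and Uzawa [7] proved that a concave program in complete metric linear spaces has a Lagrangian saddle-point if the closed ordering cones have non-empty cores and the constraint can be met with a slack lying in the core. We extend their theorem to cones satisfying a weaker condition, which in a Banach space says that every compact set has an upper bound. The positive orthants of $c_0$, of $C_0(T)$, and of all C\*-algebras satisfy it.

The role of the core point passes to a vector $e\geqq0$ that depends on the program. A single $e$ serves for a given σ-compact family of feasible right-hand sides and a given σ-compact set of objective values: saddle-points exist as soon as the constraint is relaxed by any positive multiple of $e$. No continuity or closedness is required of the program.

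For closed spanning cones in Banach spaces, our condition is also necessary for this conclusion. In $c_0$ we obtain more, namely saddle-points for every right-hand side that leaves a slack of at least $te$ at a fixed point, for some $t>0$. No other separable Banach lattice whose orthant has empty core has this property.

**1.2.** Let $X$ be a non-empty convex subset of a real linear system. Let $\mathcal Y$ and $\mathcal Z$ be complete metric linear spaces, not necessarily locally convex, ordered by closed convex cones $P_y$ and $P_z$. Let $f:X\to\mathcal Y$ and $g:X\to\mathcal Z$ be concave.

For $b\in\mathcal Z$, let $\Pi(b)$ be the program of maximizing $f(x)$ subject to $x\in X$, $g(x)\geqq b$. A point $x_0$ satisfying the constraints is a *solution* if, for every $x$ satisfying them, $f(x)\geqq f(x_0)$ implies $f(x)\leqq f(x_0)$. The right-hand side $b$ is *feasible* if $b\in g(X)-P_z$.

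The Lagrangian of $\Pi(b)$ is

$$\Phi(x,z^*;y^*)=y^*[f(x)]+z^*[g(x)-b].\tag{1}$$

Let $g(x_0)\geqq b$. We say that $\Phi$ has a *saddle-point at* $x_0$ if there are continuous linear functionals $y_0^*\geqq0$ and $z_0^*\geqq0$, with $y_0^*$ not identically zero on $P_y$, such that

$$\Phi(x,z_0^*;y_0^*)\le\Phi(x_0,z_0^*;y_0^*)\le\Phi(x_0,z^*;y_0^*)$$

for all $x\in X$ and $z^*\geqq0$. These inequalities are equivalent to

$$y_0^*[f(x)]+z_0^*[g(x)-b]\le y_0^*[f(x_0)]\qquad(x\in X),\tag{2}$$

since either form forces $z_0^*[g(x_0)-b]=0$.

A point $c$ is in the *core* of $P$ if $P-c$ is absorbing. The theorem of [7] gives a saddle-point at each solution of $\Pi(0)$, provided $P_y\ne\mathcal Y$ and

(N'') $P_y$ and $P_z$ have non-empty cores;

(R''') $g(x_*)$ is in the core of $P_z$ for some $x_*\in X$.

**1.3.** Two observations show what an extension can achieve. First, by Baire's theorem, a core point of a closed convex set in a complete metric linear space is an interior point. Thus (N'') covers only cones with interior. In particular it does not cover $\ell_p$, $p<\infty$, contrary to section 3.1 of [7].

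Second, no vector chosen independently of the program can replace the core point in the usual sequence spaces. Let $\mathcal Z$ be $c_0$ or $\ell_p$, $0<p<\infty$, and let $e\in\mathcal Z$ have all its coordinates positive. Take $X=\mathcal Y=\mathbb R$ and

$$f(x)=x,\qquad g(x)_i=e_i\Big(1-\frac{i}{i+1}\,x\Big).$$

Then $g(0)=e$, and $x_0=1$ solves $\Pi(0)$. Every coordinate of $g(1)$ is positive, so $z_0^*[g(1)]=0$ forces $z_0^*=0$. Hence (2) fails at $x=2$.

**1.4.** Most later regularity conditions concern the set $g(X)-P_z$. Those of Robinson [14], Zowe and Kurcyusz [19], and Attouch and Brezis [3], and their refinements in [18], place $b$ in the core or relative core of this set. So does the recent algebraic condition of Li and Mastroeni [8]. When the set is a spanning cone with empty core, as for the constraint $0\leqq x\leqq-b$ in $c_0$, no right-hand side meets these conditions. The quasi-relative interior of Borwein and Lewis [4] may be non-empty there, but multiplier theorems based on it need a further hypothesis on the particular program; see [5] and the example above.

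The closest earlier result is that of Brøndsted and Rockafellar [6]. For a real objective whose value function on a Banach space is proper and upper semicontinuous, it gives multipliers at a dense set of feasible right-hand sides. It produces these one at a time. Verona [16] and Noll [11] studied subgradients on sets without interior in connection with local Lipschitz conditions. Araujo and Monteiro [1] showed that prices are generically absent in certain $L_p$ economies. We know of no earlier theorem that gives multipliers throughout a translate of an arbitrary compact set of feasible right-hand sides, or throughout a translate of an orthant with empty core, for arbitrary concave programs.

**1.5.** Our condition on a closed convex cone $P$ is the following.

(N''') There are a neighborhood $U$ of the origin and a closed, bounded, convex set $B\subseteq P$ such that every finite subset of $U$ has an upper bound in $B$.

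We call $B$ a *dominating set*. If $c$ is in the core of $P$, then $\{c\}$ is a dominating set, by 1.3. So (N'') is the case in which $B$ can be a single point.

The condition itself is classical in Banach spaces; see Asimow [2] and Wickstead [17]. Ravasini [13] has related it to the cone's not being Haar null. What is new here is its connection with saddle-points. The comparison of a series with its tail averages in Lemma 2 is adapted from Simons [15], whose device goes back to proofs of James's compactness theorem. The separation step in 2.3 is Asimow's duality between directedness and additivity.

## 2. A Theorem on Saddle-Points and Its Converse.

**2.1. Theorem 1.** *Let $P_z$ satisfy* (N''') *with dominating set $B_z$.*

*(a) Suppose that $P_y\neq\mathcal Y$ has a non-empty core. Let $H\subseteq\mathcal Y$ and $K\subseteq g(X)-P_z$ be σ-compact. Then there is $e\in B_z$ such that, for all $k\in K$ and $t>0$, the Lagrangian of $\Pi(k-te)$ has a saddle-point at every solution $x_0$ with $f(x_0)\in H$.*

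*(b) Suppose only that $P_y$ satisfies* (N''')*, with dominating set $B_y$. Let $a\in P_y$, and let $G$ be a σ-compact subset of*

$$A=\{(y,k):\ y\leqq f(x),\ k\leqq g(x)\text{ for some }x\in X\}.$$

*Then there are $e_y\in B_y$ and $e_z\in B_z$ with the following property. If $(y,k)\in G$, $t>0$, and $(x_0,r_0)$ maximizes the real number $r$ subject to*

$$x\in X,\qquad f(x)\geqq y-te_y+ra,\qquad g(x)\geqq k-te_z,\tag{3}$$

*then the Lagrangian of $\Pi(k-te_z)$ has a saddle-point at $x_0$, with $y_0^*(a)=1$.*

The theorem of [7] is the case $B_z=K=\{g(x_*)\}$, $H=\{f(x_0)\}$, $t=1$ of (a). If $\mathcal Y$ is finite-dimensional, we may take $H=\mathcal Y$, so that all solutions are covered. In (b), neither cone need have a core.

**2.2. Proof of Theorem 1.**

We work first in a complete metric linear space $\mathcal W$ with a closed convex cone $P$ and a dominating set $B$. Call a set *σ-convex* if it contains $\sum\theta_iu_i$ whenever it contains the $u_i$ and $\theta_i\ge0$, $\sum\theta_i=1$. Such series converge for $u_i\in B$, because $B$ is bounded and convex. Being closed, $B$ is σ-convex.

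*Upper bounds for compact sets.* An upper bound of a set also bounds its convex hull. We may therefore assume that the neighborhood in (N''') is $\{q_0<1\}$ for a continuous seminorm $q_0$.

Let $F\subseteq\{q_0\le1/4\}$ be compact. Put $F_0=\{0\}$. For $n\ge1$ choose a finite $F_n\subseteq F$ such that each $w\in F$ has some $w_n\in F_n$ with $q_0(w-w_n)<2^{-n-2}$. With $w_0=0$, we have $q_0(w_n-w_{n-1})<2^{-n}$.

Choose $u_n\in B$ above all those vectors $2^n(w'-w'')$, $w'\in F_n$, $w''\in F_{n-1}$, at which $q_0<1$. Put $u=\sum2^{-n}u_n\in B$. Then $w_n\leqq u$, and $w-w_n\leqq2^{-n}u_n'$ for some $u_n'\in B$. Since $B$ is bounded and $P$ is closed, $w\leqq u$.

Thus we may fix a continuous seminorm $q$ (for instance $4q_0$) such that *every compact subset of $U=\{q\le1\}$ has an upper bound in $B$.*

Call $C\subseteq B$ *admissible* if it is σ-convex and contains an upper bound of every compact subset of $U$. If $C$ is admissible and $F\subseteq U$ is compact, then

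$$C_F=\{u\in C:\ u\geqq h\text{ for all }h\in F\}$$

is again admissible.

Let $v:\mathcal W\to[-\infty,+\infty]$ be increasing and concave, the latter meaning that $\{(w,r):r<v(w)\}$ is convex. Put $D=\{v>-\infty\}$ and $v_n=\min(v,n)$. Call $L\subseteq D$ *stable* if, for every positive integer $n$ and every $\eta>0$, each admissible set contains an admissible set $C'$ such that

$$|v_n(w+su)-v_n(w+su')|\le\eta\qquad(w\in L,\ \ 1/n\le s\le n,\ \ u,u'\in C').\tag{4}$$

**Lemma 1.** *Every compact subset $L$ of $D$ is stable.*

*Proof.* Fix $n$ and $\eta$. Consider first a single pair $(w,s)\in L\times[1/n,n]$ and an admissible $C$. The function $\psi(u)=v_n(w+su)$ is concave, increasing and bounded on $P$. Let

$$m=\inf_F\ \sup_{C_F}\psi,$$

where $F$ ranges over the compact subsets of $U$. Choose $F$ with $\sup_{C_F}\psi<m+\eta$, and put

$$C'=\{u\in C_F:\ \psi(u)\ge m-\eta\}.$$

For every compact $F'\subseteq U$ we have $\sup_{C_{F\cup F'}}\psi\ge m$. Hence $C'$ contains an upper bound of $F'$.

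Next let $u=\sum\theta_iu_i$ be an infinite convex combination of points of $C'$, and put $\tau_N=\sum_{i\le N}\theta_i$. Then $u\in C_F$, and

$$\psi(u)\ge\psi\Big(\sum_{i\le N}\theta_iu_i\Big)\ge\tau_N(m-\eta)+(1-\tau_N)\psi(0).$$

Letting $N\to\infty$ gives $u\in C'$. So $C'$ is admissible, and $\psi$ varies by at most $2\eta$ on it.

We now pass to nearby pairs. For each $u\in P$, the function $s'\mapsto v_n(w+s'u)$ is concave and increasing on $[0,\infty)$, with values in $[v_n(w),n]$. On $[s/2,\infty)$ it therefore has Lipschitz constant $\ell=2(n-v_n(w))/s$. Choose $0<\varepsilon<s/4$ with $2\varepsilon\ell\le\eta$. This choice does not depend on $C$. The set

$$F'=\{\pm(w'-w)/\varepsilon:\ w'\in L,\ q(w'-w)\le\varepsilon\}$$

is a compact subset of $U$. If $u\in C'_{F'}$, $w'\in L$, $q(w'-w)<\varepsilon$ and $|s'-s|<\varepsilon$, then

$$w+(s-2\varepsilon)u\leqq w'+s'u\leqq w+(s+2\varepsilon)u.$$

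Consequently $|v_n(w'+s'u)-\psi(u)|\le\eta$. Thus (4) holds on $C'_{F'}$, with $4\eta$ in place of $\eta$, for all pairs in a neighborhood of $(w,s)$.

Finitely many such neighborhoods cover $L\times[1/n,n]$. Shrinking the admissible set once for each of them proves the lemma. ∎

**Lemma 2.** *Let $L_1\subseteq L_2\subseteq\cdots\subseteq D$, and suppose that $L_j+[0,1]p$ is stable for all $j$ and all $p\in P$. Then there is $e\in B$ with the following property. If $w\in\bigcup L_j$, $t>0$, and $v$ is finite at $\bar w=w+te$, then there is a continuous linear functional $\lambda\geqq0$ with*

$$v(\bar w+h)\le v(\bar w)+\lambda(h)\qquad(h\in\mathcal W).\tag{5}$$

*Proof.* Put $C_0=B$ and $e_0=0$. Given $C_{j-1}$ and $e_{j-1}$, choose an admissible $C_j\subseteq C_{j-1}$ on which (4) holds with

$$L=L_j+[0,j]e_{j-1},\qquad n=4^j,\qquad\eta=4^{-j}.$$

Pick any $u_j\in C_j$, and put $e_j=e_{j-1}+2^{-j}u_j$. Define

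$$e=\sum_{j\ge1}2^{-j}u_j,\qquad\bar u_j=\sum_{i\ge j}2^{j-1-i}u_i.$$

By σ-convexity, $e\in B$ and $\bar u_j\in C_j$. Also

$$2\bar u_j=u_j+\bar u_{j+1}.\tag{6}$$

Fix $w$ and $t$ as in the statement, and write $\rho_j=2^{1-j}t$. Then $\bar w=w+te_{j-1}+\rho_j\bar u_j$.

Let $S$ be the subspace of those $h$ for which $-ce\leqq h\leqq ce$ with some $c>0$. It contains every $u_j$ and $\bar u_j$. If $h\in S$, then $\bar w+\varepsilon h\geqq w$ for small $|\varepsilon|$. So the concave function $h\mapsto v(\bar w+h)$ exceeds $-\infty$ on an absorbing subset of $S$. Being finite at $0$, it is nowhere $+\infty$ on $S$. The algebraic Hahn–Banach theorem gives a linear functional $\mu$ on $S$ such that

$$v(\bar w+h)\le v(\bar w)+\mu(h)\qquad(h\in S).$$

Since $v$ is increasing, $\mu\ge0$ on $S\cap P$. We shall show that the numbers $\mu(u_j)$ are bounded, and deduce (5) from this.

Let $s\ge0$ and $h\in sU$. By admissibility, $h\leqq su'$ for some $u'\in C_j$. By convexity of $C_j$,

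$$\bar w+h\leqq w+te_{j-1}+(\rho_j+s)u''\quad\text{for some }u''\in C_j.$$

For large $j$ we have $w\in L_j$, $t\le j$ and $4^{-j}\le\rho_j+s\le4^j$. Then (4) allows us to replace $u''$ by $u_j$:

$$\begin{aligned}
\min\{v(\bar w+h),4^j\}&\le v\big(w+te_{j-1}+(\rho_j+s)u_j\big)+4^{-j}\\
&\le v(\bar w)+(\rho_j+s)\mu(u_j)-\rho_j\mu(\bar u_j)+4^{-j}.
\end{aligned}\tag{7}$$

Take first $s=0$, $h=0$. For large $j$, (7) gives $\mu(\bar u_j)\le\mu(u_j)+2^{-j-1}/t$. By (6),

$$\mu(\bar u_{j+1})=2\mu(\bar u_j)-\mu(u_j)\le\mu(\bar u_j)+2^{-j-1}/t.$$

Hence the sequence $\mu(\bar u_j)$ is bounded. By (6) again, $0\le\mu(u_j)\le2\mu(\bar u_j)\le\kappa$ for some constant $\kappa$.

Now let $j\to\infty$ in (7), for arbitrary $s$ and $h\in sU$. We obtain $v(\bar w+h)\le v(\bar w)+\kappa s$. Therefore

$$v(\bar w+h)-v(\bar w)\le\kappa q(h)\qquad(h\in\mathcal W).$$

Separate the hypograph of the left side from the open convex set $\{(h,r):r>\kappa q(h)\}$. This gives a linear $\lambda$ satisfying (5) and $\lambda\le\kappa q$. It is continuous, and it is non-negative because $v$ is increasing. ∎

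*Completion of the proof.* In case (a), take $a$ in the core of $P_y$, and put $B_y=\{a\}$, $G=H\times K$. In both cases let

$$\mathcal W=\mathcal Y\times\mathcal Z,\qquad P=P_y\times P_z,\qquad B=B_y\times B_z,$$

and define

$$v(y,z)=\sup\{r:\ f(x)+y\geqq ra,\ \ g(x)+z\geqq0\text{ for some }x\in X\}.\tag{8}$$

This function is concave and increasing, and $v(y+sa,z)=v(y,z)+s$ for real $s$.

We have $-G\subseteq D$. In case (b) this follows by taking $r=0$. In case (a) it follows by taking $r$ sufficiently negative, since $a$ is a core point. Write $-G$ as an increasing union of compact sets $L_j$. By Lemma 1 we may apply Lemma 2, which yields $(e_y,e_z)\in B$.

Let $(x_0,r_0)$ maximize $r$ in (3), and put $b=k-te_z$. Then $v$ has the finite value $r_0$ at $\bar w=(te_y-y,-b)$. Let $\lambda=(y_0^*,z_0^*)$ satisfy (5). Taking $h=(\pm a,0)$ gives $y_0^*(a)=1$. For $x\in X$,

$$0\le v(-f(x),-g(x))\le r_0+y_0^*[y-te_y-f(x)]+z_0^*[b-g(x)].$$

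Since $y-te_y+r_0a\leqq f(x_0)$, this implies (2) and proves (b).

In case (a) we have $e_y=a$; put $e=e_z$. Let $x_0$ solve $\Pi(k-te)$, with $y=f(x_0)\in H$. Then $(x_0,t)$ satisfies (3). If some $(x,r)$ with $r>t$ also satisfied (3), we would have $f(x)\geqq f(x_0)+(r-t)a$. Maximality would give $f(x)\leqq f(x_0)$, and so $-a\in P_y$. As $a$ is a core point, this would mean $P_y=\mathcal Y$. Hence $(x_0,t)$ maximizes $r$, and the preceding paragraph applies. ∎

**2.3.** We turn to the necessity of (N'''). A cone $P$ is *spanning* if $P-P$ is the whole space.

**Theorem 2.** *Let $P_z$ be a closed spanning convex cone in a Banach space, and suppose that* (N''') *fails. Take $X=P_z$ and $g(x)=-x$. There is a continuous concave real function $f$ on $X$ with the following properties.*

*(i) For every feasible $b$, the program $\Pi(b)$ has a solution.*

*(ii) The right-hand sides that admit a saddle-point lie in a countable union of closed hyperplanes.*

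*(iii) There is a segment $K$ of feasible right-hand sides such that, for each $e\in P_z$, at most countably many $b\in K-e$ admit a saddle-point.*

Thus, for closed spanning cones in Banach spaces, (N''') holds if and only if the conclusion of Theorem 1(a), with $e\in P_z$, holds for all programs. It is enough to test real objectives and segments $K$.

*Proof.* Write $P=P_z$. By the Krein–Šmulian theorem on spanning cones, there is $\gamma>0$ such that every $z$ has an upper bound in $P$ of norm at most $\gamma\|z\|$. Since (N''') fails, for each $R>0$ there are therefore $z_1,\dots,z_N$ in the unit ball with no common upper bound of norm at most $2R$.

In $\mathcal Z^N$, the open convex set

$$\Big\{(u+h_i)_{i\le N}:\ \|u\|<R,\ \sum\|h_i\|<R/\gamma\Big\}$$

does not meet $\prod_i(z_i+P)$. Otherwise, adding to $u$ positive upper bounds of the $h_i$ would give a common upper bound of norm less than $2R$. Separation gives continuous linear functionals $\mu_i\geqq0$, not all zero, with

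$$R\,\Big\|\sum\mu_i\Big\|\le\sum\mu_i(z_i)\le\sum\|\mu_i\|.$$

For $m=1,2,\dots$ take $R=m2^m$, and let $\Lambda_m$ be the finite set of the functionals $m\mu_i/\|\mu_i\|$ with $\mu_i\ne0$. Each member of $\Lambda_m$ has norm $m$. Their convex combination with weights proportional to $\|\mu_i\|$ has norm at most $2^{-m}$. Define

$$f(x)=\sum_{m\ge1}\ \min_{\lambda\in\Lambda_m}\lambda(x)\qquad(x\in P).$$

The $m$-th term lies between $0$ and $2^{-m}\|x\|$. So $f$ is continuous, concave and increasing.

The feasible right-hand sides are $b=-c$ with $c\in P$, and $x_0=c$ is a solution. This proves (i). After normalizing $y_0^*$, a saddle-point means that

$$f(x)\le f(c)+z_0^*(x-c)\qquad(x\in P).\tag{9}$$

Suppose that $c$ lies in none of the hyperplanes $\ker(\lambda-\lambda')$, where $\lambda,\lambda'$ are distinct members of the same $\Lambda_m$. Then the $m$-th minimum at $c$ is attained by a single $\lambda_m$. For $h\in P$ and small $s>0$,

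$$f(c+sh)\ge f(c)+s\lambda_m(h).$$

So (9) would give $0\le\lambda_m\le z_0^*$ on $P$. It would follow that $m=\|\lambda_m\|\le\gamma\|z_0^*\|$ for every $m$, which is impossible. This proves (ii).

Since $P$ is convex and spanning, each of these hyperplanes meets it in a relatively nowhere dense set. By Baire's theorem, some $p\in P$ lies in none of them. A line parallel to $p$ meets each of them once. Hence $K=[0,1](-p)$ satisfies (iii). ∎

We can also verify the description of (N''') given in 1.1. By 2.2, (N''') implies that every compact set has an upper bound. Conversely, suppose that every compact set in a Banach space has an upper bound. Then the cone is spanning. If (N''') failed, there would be finite subsets $F_n$ of the unit ball with no upper bound of norm at most $n^2$. The compact set $\{0\}\cup\bigcup_nF_n/n$ would then have no upper bound.

## 3. Applications.

**3.1.** Theorem 1 applies to the following spaces, with their usual positive orthants.

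(a) *The spaces $c_0$ and $C_0(T)$, with $T$ locally compact, and all AM-spaces.* An AM-space is a Banach lattice in which $\|z\vee z'\|=\max(\|z\|,\|z'\|)$ for $z,z'\geqq0$. The positive part of the unit ball is a dominating set. The orthant of $C_0(T)$ has empty core unless $T$ is compact.

(b) *The self-adjoint part of any C\*-algebra.* The positive elements of norm less than one form an upward directed set ([12], Theorem 1.4.2). So the positive part of the closed unit ball is again a dominating set. The compact operators on an infinite-dimensional Hilbert space give an example with empty core.

(c) *The Fréchet space of smooth functions on $\mathbb R^d$ that vanish at infinity with all their derivatives.* Let $\chi\ge0$ be smooth, of compact support, and equal to $1$ on the unit ball. Let $B$ be the closed convex hull of the functions $2\chi(\cdot/R)$, $R\ge1$. Given finitely many functions bounded in modulus by $1$, choose increasing $R_n\ge1$ such that they are bounded by $2^{-n}$ outside the ball of radius $R_n$. Then $\sum_{n\ge1}2^{1-n}\chi(\cdot/R_n)$ is an upper bound in $B$.

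**3.2.** In $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$, every upper bound of $N$ disjoint positive unit vectors has norm at least $N^{1/p}$. So Theorem 2 applies. The question about $L_p$ raised in [7] therefore has a negative answer in a strong form: for one continuous program, saddle-points are confined to countably many hyperplanes of right-hand sides.

More generally, a Banach lattice satisfies (N''') only if it has an equivalent AM-norm. This known fact follows by using the norm

$$z\mapsto\inf\{\max_i\|z_i\|:\ |z|\leqq|z_1|\vee\dots\vee|z_N|\}.$$

**3.3.** When the orthant has a core, every slack larger than a core point is again a core point. We ask when the vector $e$ can be given the same property, that is, when $K$ can be a whole translate of $-P_z$.

**Theorem 3.** *(a) Let $\mathcal Z=c_0$, with its positive orthant. Let $P_y\neq\mathcal Y$ have a non-empty core, let $H\subseteq\mathcal Y$ be σ-compact, and let $x_*\in X$. There is $e\geqq0$ such that, whenever*

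$$g(x_*)-b\geqq te\quad\text{for some }t>0,$$

*the Lagrangian of $\Pi(b)$ has a saddle-point at every solution $x_0$ with $f(x_0)\in H$.*

*(b) Let $\mathcal Z$ be a separable Banach lattice, not lattice isomorphic to $c_0$, whose positive orthant has empty core. Take $X=P_z$ and $g(x)=-x$. There is a continuous concave real function $f$ on $X$ such that, for every $e\geqq0$, some $\Pi(b)$ with $b\leqq-e$ has a solution but no saddle-point.*

In (a), the exceptional right-hand sides $b\leqq g(x_*)$ meet each line parallel to $e$ in at most one point. This is the reverse of the situation in Theorem 2. Part (b) shows that σ-compactness of $K$ cannot simply be omitted from Theorem 1, even in $C_0(\mathbb R)$.

*Proof of (a).* Let $a$ be in the core of $P_y$, and let $v$ be given by (8). Put

$$z_*=-g(x_*),\qquad Q_M=\{z\in c_0:\ 0\le z_i\le M\text{ for all }i\}.$$

In 2.2 we may take $B=\{a\}\times Q_1$, and take for $U$ the product of $\{y:-a\leqq y\leqq a\}$ and the unit ball of $c_0$.

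It suffices to prove that $L=H'\times(z_*+Q_M)$ is stable for every compact $H'$ and every $M$. Indeed, write $H$ as an increasing union of compact sets $H_j$. Lemma 2 then applies to $L_j=(-H_j)\times(z_*+Q_j)$, and the last part of 2.2 gives the assertion.

Fix $n$. If $\pm(y-y')\leqq\varepsilon a$, replacing $y$ by $y'$ changes $v_n$ by at most $\varepsilon$. Hence $v_n$ is bounded below on $L$. By concavity, $v_n(w+su)$ is then Lipschitz in $s\in[1/n,n]$, uniformly for $w\in L$ and $u\in B$. So we need only treat finitely many pairs $(y,s)$, and we may treat them one at a time.

For one such pair, put $\psi(z)=v_n(y+sa,z_*+z)$. This function is bounded, concave and increasing on $P_z$. We claim that for each $\eta>0$ there is $u\in Q_1$ such that

$$\psi(z+sh)\le\psi(z+su)+\eta\qquad(z\in Q_M,\ h\in Q_1).\tag{10}$$

Given (10), any admissible $C$ can be replaced by $C_{\{(0,u)\}}$, on which (4) holds for this pair.

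Suppose that the claim fails. Define inductively

$$u_m=\min\Big(1,\ m\sum_{l<m}\xi_l\Big)\in Q_1,$$

the minimum being taken coordinatewise, and choose $z_m\in Q_M$ and $h_m\in Q_1$ such that $\xi_m=z_m+sh_m$ satisfies

$$\psi(\xi_m)>\psi(z_m+su_m)+\eta.$$

Along some infinite set $I$ of indices, $z_m$ converges coordinatewise to a bounded sequence $\zeta\ge0$, and $\psi(\xi_m)$ converges to a number $\beta$.

Fix $\varepsilon>0$ and an integer $N\ge(M+s)/\varepsilon$. Choose successively indices $m_1<\dots<m_N$ in $I$ and integers $0=i_0<i_1<\dots<i_N$ such that, for each $l$,

- $\psi(\xi_{m_l})>\beta-\varepsilon$;
- $z_{m_l}\le\zeta+\varepsilon$ in the coordinates $i\le i_{l-1}$;
- $\xi_{m_l}\le\varepsilon$ in the coordinates $i>i_l$.

Let $\bar\xi$ be the average of these $N$ vectors $\xi_{m_l}$. Then $\psi(\bar\xi)>\beta-\varepsilon$. In any coordinate $i$, all but at most one of them are bounded by $\zeta_i+s+\varepsilon$, and the remaining one is bounded by $M+s$. Therefore $\bar\xi\le\zeta+s+2\varepsilon$ in every coordinate, and $\bar\xi\le\varepsilon$ beyond $i_N$.

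For all large $m\in I$ it follows that

$$\bar\xi\leqq z_m+(s+3\varepsilon)u_m.$$

In the coordinates where $u_m=1$, this follows from the two bounds just found and the convergence of $z_m$ in the first $i_N$ coordinates. In the others we have $u_m\ge m\bar\xi$, and it is enough that $ms\ge1$. By concavity,

$$\beta-\varepsilon<\psi(z_m+su_m)+3\varepsilon\,\frac{n-\psi(0)}s<\psi(\xi_m)-\eta+3\varepsilon\,\frac{n-\psi(0)}s.$$

Letting $m\to\infty$ in $I$, and then $\varepsilon\to0$, gives $\beta\le\beta-\eta$. This contradiction proves (10). ∎

*Proof of (b).* If (N''') fails, use Theorem 2(iii). Suppose then that it holds, so that $\mathcal Z$ has an equivalent AM-norm.

We use two standard results. An AM-space with order continuous norm is lattice isometric to some $c_0(\Gamma)$ ([9], Lemma 1.b.10). A Banach lattice whose norm is not order continuous contains an order bounded disjoint positive sequence that does not tend to zero ([10], Theorem 2.4.2). Our hypotheses exclude every $c_0(\Gamma)$. So there are disjoint vectors $d_n$ and a vector $d$ with $0\leqq d_n\leqq d$ and $\|d_n\|\ge1$.

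Choose $\phi_n'\geqq0$ of norm at most one with $\phi_n'(d_n)=1$. The formula

$$\phi_n(z)=\sup_{r>0}\phi_n'(z\wedge rd_n)\qquad(z\geqq0)$$

defines a positive linear functional of norm at most one. It satisfies $\phi_n(d_n)=1$ and $\phi_n(d_m)=0$ for $m\ne n$. By separability we may assume that $\phi_n\to\phi$ pointwise. Then $\phi(d_m)=0$ for all $m$.

Let $(p_i)$ be dense in the unit ball, and put $p=\sum2^{-i}|p_i|$. Since $p$ is not an interior point of $P_z$, separation gives functionals $\psi_n\geqq0$ of norm one with $\psi_n(p)\to0$. They tend to zero at every $p_i$, and hence pointwise. Define

$$f(x)=\sum_{k\ge1}2^{-k}\inf_n\big[\phi_n(x)+4^k\psi_n(x)\big]\qquad(x\in P_z).$$

Each infimum is Lipschitz and lies between $0$ and $\phi(x)$. So $f$ is continuous, concave and increasing.

Given $e\geqq0$, choose $n_k$ such that

$$(\phi_{n_k}+4^k\psi_{n_k})(e+d)<\phi(e+d)+2^{-k},$$

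and put $c=e+d-\sum_k2^{-k}d_{n_k}$. Then $c\geqq e$, and $x_0=c$ solves $\Pi(-c)$. Moreover,

$$(\phi_{n_k}+4^k\psi_{n_k})(c)<\phi(e+d)=\phi(c)=\lim_n(\phi_n+4^k\psi_n)(c).$$

Thus the $k$-th infimum at $c$ is attained on a finite set $I_k$, and the remaining values exceed it by a fixed positive amount. For $h\geqq0$ and small $s>0$, therefore,

$$f(c+sh)\ge f(c)+s\,2^k\min_{n\in I_k}\psi_n(h).$$

A saddle-point would give, by (9), $z_0^*(h)\ge2^k\min_{n\in I_k}\psi_n(h)$ for all $h\geqq0$.

By (N''') there is $\delta>0$ such that, for every $k$, some $h$ in the dominating set satisfies $\psi_n(h)\ge\delta$ for all $n\in I_k$. Then $z_0^*$ would be unbounded on a bounded set. Hence $\Pi(-c)$ has no saddle-point. ∎
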